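\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\price}{\mathit{price}}

\title{Random-Order Weighted Independent Set with Revoking:\\ A Reduction to Offline LP Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted items with pairwise conflicts arrive in a uniformly random order. An online algorithm must maintain a conflict-free set, and may revoke items it accepted earlier. Borodin and Karavasilis \cite{BK} studied this model for unweighted intervals and raised the question of how powerful it is in general. We show that it is almost as powerful as offline LP rounding. Suppose that the problem has a packing relaxation with $m$ constraints, and that an offline procedure rounds this relaxation within a factor $\gamma$ on every subset of the items. Using that procedure as a black box, we give a randomized online algorithm with competitive ratio $O(\gamma\log^2(\gamma\log m))$. It does not need to know the number $n$ of items.

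For constant $\gamma$ the ratio is $O((\log\log m)^2)$. We show that $\Omega(\log\log m/\log\log\log m)$ is necessary in general even for $\gamma=1$, and that the linear dependence on $\gamma$ cannot be removed. With random order alone, or with revoking alone, the loss for $\gamma=1$ can be $(\log m)^{1-o(1)}$.

As applications, we obtain polynomial-time randomized $O((\log\log n)^3)$-competitive algorithms in this model for axis-parallel rectangles with arbitrary weights, and for unsplittable flow on a path with arbitrary capacities, demands and weights.
\end{abstract}

\section{Introduction}

In an online selection problem, items arrive one at a time, some pairs of items are in conflict, and we want a conflict-free set of large total weight. Interval selection is the basic example. Others are the selection of disjoint rectangles in the plane and the allocation of bundles of resources to single-minded bidders. Worst-case guarantees for these problems are very poor, and two relaxations of the online model are common. In the \emph{random-order} model, an adversary chooses the items but not their order. With \emph{revoking}, the algorithm may drop an accepted item, although a dropped or rejected item never returns.

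For arbitrary weights, neither relaxation achieves much by itself. With revoking and adversarial order, no randomized algorithm for intervals has a constant ratio \cite{CI}. With random order and no revoking, there is a lower bound of $\Omega(\log n/(\log\log n)^2)$ for intervals \cite{Gobel}. Borodin and Karavasilis \cite{BK} combined the two relaxations and gave a ratio of $2.5$ for unweighted intervals. They asked what can be done for arbitrary weights, and pointed out how little is known about the strength of the combined model.

We address the latter question for all problems with pairwise conflicts at once. The standard offline approach to such a problem is to round a linear program. We show that, given both random order and revoking, any such rounding procedure can be turned into an online algorithm. The additional loss depends only doubly logarithmically on the number of constraints.

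\medskip
\noindent\textbf{Related Work.}
The closest earlier work is that of G\"obel et al.\ \cite{Gobel}, who consider irrevocable decisions under random order. For graphs of inductive independence number $\rho$, which include interval and disk graphs, they give ratios of $O(\rho^2)$ without weights and $O(\rho^2\log n)$ with weights. Rectangles can have $\rho=\Omega(n)$. For unweighted $d$-dimensional boxes, Garg et al.\ \cite{GKK} achieve $O(\log^d n\log\log n)$ with high probability. For arbitrary downward-closed constraints of rank $r$, Rubinstein \cite{Rub} achieves $O(\log n\log r)$; see Zhang \cite{Zhang} for recent work on that setting. Kesselheim et al.\ \cite{KRTV} solve packing programs almost optimally under random order when capacities exceed demands by a large multiple of $\log m$. Our setting is the opposite extreme, in which one item can exhaust a constraint. None of these algorithms revokes, so none can escape the nearly logarithmic lower bound of \cite{Gobel} for weighted intervals.

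Revoking has mostly been studied under adversarial order, for example for knapsack \cite{IT} and weighted matching \cite{FKMMP}. Following \cite{BK}, Li et al.\ \cite{LLP} analyzed revoking under random order on simple chains of unweighted intervals.

\medskip
\noindent\textbf{Our Results.}
Consider a problem with pairwise conflicts and a packing relaxation with $m$ constraints, which can be rounded within a factor $\gamma$ on every subset of the items. Our main result, Theorem \ref{thm:main}, is a randomized algorithm with revoking whose competitive ratio under random order is
\[
O\big(\gamma\log^2(\gamma\log m)\big).
\]
The guarantee holds against the fractional optimum. The algorithm is given $m$ and $\gamma$, but not $n$. It runs in polynomial time if the linear program can be solved and rounded in polynomial time.

In Appendix \ref{app:lb} we prove lower bounds of $\Omega(\gamma)$ and, for $\gamma=1$, of $\Omega(\log\log m/\log\log\log m)$. Thus, over all problems with constant $\gamma$, the best possible ratio is $(\log\log m)^{\Theta(1)}$. We do not determine the exponent, which lies between $1$ and $2$. Both features of the model are needed. Intervals have $\gamma=1$ and $m\le n$, so without revoking the loss is $\Omega(\log m/(\log\log m)^2)$ by \cite{Gobel}. Without random order we show that it is $\Omega(\log m/\log\log m)$.

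The reduction gives polynomial-time $O((\log\log n)^3)$-competitive algorithms for weighted rectangles and for unsplittable flow on a path. The second problem contains both weighted interval selection and knapsack. To our knowledge, no sublogarithmic ratio was previously known for either problem in this model. We also obtain a ratio of $O(\log^2\chi)$, without a bound on running time, for every weighted conflict graph of chromatic number at most $\chi$.

The algorithm has two parts. The first handles instances whose total weight is at most $A$ times the optimum, and loses $O(\log^2A)$. Items are scanned from heavy to light, and a heavy item is judged by the harm it would do to lighter items in a sample. That harm is measured with the doubling and elimination steps of Littlestone's Winnow algorithm \cite{Lit}. The resulting rule has a short description at every weight threshold, and therefore also works outside the sample. This step is a weighted relative of the graph container method \cite{KW,AR} and of sample compression \cite{LW}. The overall pattern of selecting candidates with a sample and then thinning them is from \cite{KP,Gobel}.

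The second part is a filter that reduces the total weight to $O(\log m)$ times the fractional optimum, while keeping a constant fraction of that optimum. It solves linear programs on prefixes of the input, as in \cite{KRTV}. Its analysis pairs a forward with a backward martingale, an idea we take from Aden-Ali et al.\ \cite{ACSZ}.

\medskip
\noindent\textit{Organization of the paper.}
Section \ref{sec:prelim} defines the model and removes the need to know $n$. Section \ref{sec:main} proves the main theorem, treating instances of small total weight in Section \ref{sec:small} and arbitrary instances in Section \ref{sec:general}. Section \ref{sec:apps} contains the applications, and Section \ref{sec:concl} lists open problems. The appendices contain one lemma on unsplittable flow and the lower bounds.

\section{Preliminaries}\label{sec:prelim}

An instance is a set $V$ of $n$ items with weights $w_e>0$ and a symmetric conflict relation. Conflicting items are called \emph{neighbors}. We write $w(X)$ for the total weight of $X\subseteq V$, and $\OPT(X)$ for the largest weight of a conflict-free subset of $X$.

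The items arrive in a uniformly random order. On arrival, an item reveals its weight and its conflicts with earlier items. It can be accepted only at that moment. Accepted items may be revoked at any time, and the items held must always be conflict-free. We denote by $\ALG$ the weight held at the end. An algorithm is $c$-competitive if $\E[\ALG]\ge\OPT(V)/c$ on every instance, where the expectation is over the order and the algorithm's coins.

\begin{definition}[Relaxation and rounding]
A \emph{packing relaxation with $m$ constraints} assigns to each item a column $a_e\in[0,1]^m$, such that $\sum_{e\in I}a_e\le\mathbf 1$ for every conflict-free set $I$. For $X\subseteq V$, let
\[
\LP(X)=\max\Big\{\sum_{e\in X}w_ex_e\;:\;\sum_{e\in X}x_ea_e\le\mathbf 1,\ x\in[0,1]^X\Big\}\;\ge\;\OPT(X).
\]
A \emph{$\gamma$-rounding} is an offline procedure that, given any $X\subseteq V$, returns a conflict-free subset of $X$ of expected weight at least $\LP(X)/\gamma$.
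\end{definition}

For example, if items are subsets of $m$ resources and conflict when they intersect, we can take $a_e$ to be the indicator vector of $e$. Nothing about future columns has to be known. We only assume that the algorithm can write down the linear program for the items it has seen. By adding empty constraints we may assume $m\ge16$.

The algorithm gives each item an independent random label and uses the labels to break all ties. We condition on the labels throughout. In particular, the optimal solution that we choose for a linear program depends only on its set of items, and not on their arrival order.

Restricting an optimal solution to a subset gives the following fact.
\begin{equation}\label{eq:sample}
\text{If each item of $X$ lies in $X'\subseteq X$ with probability at least $p$, then }\E[\LP(X')]\ge p\,\LP(X).
\end{equation}
The same holds for $\OPT$. With revoking, standard doubling makes knowledge of $n$ unnecessary.

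\begin{lemma}\label{lem:doubling}
Consider a class of instances closed under taking subsets, and a nondecreasing function $c$. If an algorithm that is given $n$ achieves $\E[\ALG]\ge\LP(V)/c(n)$, then an algorithm that is not given $n$ achieves $\E[\ALG]\ge\LP(V)/(8c(n))$. The same holds with $\OPT$ in place of $\LP$.
\end{lemma}
\begin{proof}
For $i\ge0$, let block $i$ consist of positions $2^i,\dots,2^{i+1}-1$. Choose a random bit $b$. When a block with $i\equiv b\pmod 2$ begins, revoke everything and run the given algorithm on the $2^i$ items of that block. During the other blocks, keep the current solution and reject all arrivals.

The last complete block is a uniformly random subset of more than $n/4$ items, in uniformly random order. With probability $1/2$, the final solution is the one computed on this block. The claim follows from \eqref{eq:sample}.
\end{proof}

From now on we assume that $n$ is known. We can then split the remaining input into consecutive phases such that each item independently falls into each phase with prescribed probabilities. To do so, we draw the phase lengths from the corresponding multinomial distribution. We have not tried to optimize constants.

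\section{Main Analysis for the Random-Order Model}\label{sec:main}

This section proves the following theorem.

\begin{theorem}\label{thm:main}
Suppose that the instance has a packing relaxation with $m\ge16$ constraints and a $\gamma$-rounding. There is a randomized online algorithm with revoking, which is given $m$, $\gamma$ and the rounding procedure but not $n$, such that under random order
\[
\E[\ALG]\;\ge\;\frac{\LP(V)}{O\big(\gamma\log^2(\gamma\log m)\big)}.
\]
The algorithm solves at most one linear program per arrival, obtained from the relaxation by scaling the right-hand side, and calls the rounding procedure $O(\log n)$ times. The rest of its computation takes polynomial time.
\end{theorem}

\subsection{Case of small total weight}\label{sec:small}

In this subsection no relaxation is needed. We fix a set $U$ of items with an arbitrary conflict graph, and an integer $\kappa\ge1$. Let
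\[
B=2^\kappa,\qquad R=4\kappa(\kappa+1).
\]
Order $U$ by decreasing weight, and write $e\prec f$ if $e$ \emph{precedes} $f$ in this order. This order has nothing to do with arrival times.

The input is split into three phases $P$, $S$ and $T$, with $T$ arriving last. Each item independently belongs to $P$ with probability $\frac1{2\kappa+1}$, and to each of $S$ and $T$ with probability $\frac{\kappa}{2\kappa+1}$. An offline procedure, which sees only $S$ and may be randomized, provides a conflict-free set $W\subseteq S$. Our goal is to collect from $T$ a weight comparable to $w(W)$.

The algorithm builds a set $M\subseteq P$ of \emph{marked} items and a set $F\subseteq W$ of \emph{pinned} items. For $e\preceq f$, let $d_e(f)$ be the number of marked neighbors of $f$ that precede $e$, and let
\[
v_e(f)=\begin{cases}0&\text{if some pinned neighbor of $f$ precedes $e$,}\\ 2^{d_e(f)}\,w_f&\text{otherwise.}\end{cases}
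\]

\begin{definition}[Candidates]\label{def:cand}
The \emph{price} of $e\in U$ is
\[
\price(e)=\sum_{f\in S:\ e\prec f,\ f\text{ a neighbor of }e}v_e(f).
\]
Item $e$ is \emph{cheap} if $\price(e)\le Bw_e$. It is a \emph{candidate} if it is cheap and $d_e(e)<\kappa$. We denote the set of candidates by $C$.
\end{definition}

The status of $e$ depends only on the marked and pinned items that precede $e$, and on the items of $S$ that follow $e$. Hence the scan in Algorithm \ref{alg:scan} is well defined, and the status of an item of $T$ can be computed when it arrives.

\begin{algorithm}
\caption{Selection guided by $W$}\label{alg:scan}
\begin{algorithmic}
\State Reject the items of $P\cup S$, and compute $W$ from $S$
\State $M\gets\emptyset$, $F\gets\emptyset$
\For{$e\in P\cup S$ in the order $\prec$}
  \If{$e\in P$ and $e$ is a candidate} add $e$ to $M$ \EndIf
  \If{$e\in W$ and $e$ is not cheap} add $e$ to $F$ \EndIf
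\EndFor
\State On the arrival of $e\in T$:
\If{$e$ is a candidate} make $e$ \emph{active} with probability $\frac1{2R}$ \EndIf
\If{$e$ is active and precedes all its neighbors in the current solution}
  \State Accept $e$ and revoke those neighbors
\Else
  \State Reject $e$
\EndIf
\end{algorithmic}
\end{algorithm}

Informally, each marked neighbor of a light item warns that the item is in danger, and doubles what it charges to other heavy items. A pinned neighbor proves that the light item is not in $W$, and removes the charge. The first lemma shows that most of $W$ consists of candidates, unless the marked items are already heavy.

\begin{lemma}\label{lem:potential}
In every execution, $w(F)\le w(W\setminus C)\le w(M)+w(U)/B$.
\end{lemma}
\begin{proof}
Pinned items belong to $W$ and are not cheap, which gives the first inequality.

Think of the scan as passing over all of $U$ and doing nothing at items of $T$. Just before it reaches $e$, define
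\[
\Phi=\sum_{f\in S,\ f\prec e}v_f(f)+\sum_{f\in S,\ e\preceq f}v_e(f).
\]
Initially $\Phi=w(S)\le w(U)$, and at the end $\Phi=\sum_{f\in S}v_f(f)$. Marking $e$ doubles the terms that make up $\price(e)$, so $\Phi$ increases by $\price(e)\le Bw_e$. Pinning $e$ sets those terms to zero, so $\Phi$ decreases by $\price(e)>Bw_e$. No other step changes $\Phi$. Therefore
\begin{equation}\label{eq:potential}
B\,w(F)+\sum_{f\in S}v_f(f)\le w(U)+B\,w(M).
\end{equation}
Consider $f\in W\setminus(C\cup F)$. It is cheap but not a candidate, so $d_f(f)\ge\kappa$. It has no pinned neighbor, since $F\subseteq W$ and $W$ is conflict-free. Thus $v_f(f)\ge Bw_f$. The left side of \eqref{eq:potential} is therefore at least $B\,w(W\setminus C)$.
\end{proof}

The set $C$ depends on $S$ in a complicated way, so it might contain much of $S$ and little of $T$. The next lemma bounds this effect. Each marked or pinned item costs about $\kappa$ bits of information. The point is that these bits are paid for at the item's own weight, because they cannot affect the status of heavier items.

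\begin{lemma}\label{lem:transfer}
$\E[w(C\cap S)]\le2\E[w(C\cap T)]+2\kappa\E[w(M\cup F)]+5w(U)/B$.
\end{lemma}
\begin{proof}
Let $u_1\prec u_2\prec\cdots$ be the items of $U$. Fix $j$ and let $U_j=\{u_1,\dots,u_j\}$. A \emph{transcript} is a pair $\tau=(M',F')$ of disjoint subsets of $U_j$, and its size is $|\tau|=|M'|+|F'|$. Let $C_\tau\subseteq U_j$ be the set of candidates that Definition \ref{def:cand} gives when the marked and pinned sets are $M'$ and $F'$. Put
\[
Z_\tau=(3/2)^{|C_\tau\cap S|}\,(1/2)^{|C_\tau\cap T|}.
\]
For a fixed $\tau$, whether $e\in C_\tau$ depends only on the phases of the items that follow $e$. Reveal the phases from the last item of $U$ to the first. When we reach $e$, we already know whether $e\in C_\tau$, and $e$ is equally likely to be in $S$ and in $T$. Its factor in $Z_\tau$ therefore has conditional mean $1$. Hence $\E[Z_\tau]=1$, and
\[
\E\Big[\sum_\tau B^{-|\tau|}Z_\tau\Big]=\sum_\tau B^{-|\tau|}=(1+2/B)^j.
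\]
The actual transcript $\tau^*=(M\cap U_j,F\cap U_j)$ always contributes one term of this sum, and $C_{\tau^*}=C\cap U_j$. By Jensen's inequality, $\E[\ln(B^{-|\tau^*|}Z_{\tau^*})]\le2j/B$. That is,
\[
\ln\tfrac32\cdot\E|C\cap S\cap U_j|\;\le\;\ln2\cdot\E|C\cap T\cap U_j|+\kappa\ln2\cdot\E|(M\cup F)\cap U_j|+\frac{2|U_j|}{B}.
\]
Multiply by $w_{u_j}-w_{u_{j+1}}\ge0$, taking the weight after the last item to be $0$, and sum over $j$. For any $X\subseteq U$, this turns $|X\cap U_j|$ into $w(X)$. Dividing by $\ln\frac32>0.4$ completes the proof.
\end{proof}

Call a candidate \emph{crowded} if it is preceded by more than $R$ of its neighbors in $C\cap T$. The marked items are a fair sample of the candidates outside $S$, which has two consequences.

\begin{lemma}\label{lem:fair}
We have $\E[w(M)]=\E[w(C\cap T)]/\kappa$. The expected total weight of the crowded candidates is at most $w(U)/B$.
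\end{lemma}
\begin{proof}
Condition on $S$ and $W$. Each remaining item independently belongs to $P$ with probability $\frac1{\kappa+1}$, and otherwise to $T$. Reveal these choices in the order $\prec$. Whether $e$ is a candidate is known before its own choice is revealed. A candidate outside $S$ is thus marked with conditional probability $\frac1{\kappa+1}$ and is in $T$ with conditional probability $\frac\kappa{\kappa+1}$. This proves the first claim.

Fix $f\in U$, and list in order its preceding neighbors in $C\setminus S$. Let $H$ be the number of marked items among the first $R$ on the list. If the list is shorter, complete it with independent coins of bias $\frac1{\kappa+1}$. Then $H$ is binomial with parameters $R$ and $\frac1{\kappa+1}$. If $f$ is a crowded candidate, the list has more than $R$ entries and $H\le d_f(f)<\kappa$. By Markov's inequality,
\[
\Pr[H<\kappa]\le2^\kappa\E[2^{-H}]=2^\kappa\Big(1-\frac1{2(\kappa+1)}\Big)^R\le2^\kappa\exp(-2\kappa)\le\frac1B.
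\]
Multiplying by $w_f$ and summing over $f$ proves the second claim.
\end{proof}

\begin{theorem}\label{thm:small}
For every conflict graph on $U$ and every integer $\kappa\ge1$, Algorithm \ref{alg:scan} achieves
\[
\E[\ALG]\;\ge\;\frac{\E[w(W)]-15\kappa2^{-\kappa}\,w(U)}{224\,\kappa^2}.
\]
\end{theorem}
\begin{proof}
Let $G=\E[w(C\cap T)]$ and $\delta=w(U)/B$. By Lemmas \ref{lem:potential} and \ref{lem:fair},
\[
\E[w(W\setminus C)]\le G/\kappa+\delta,\qquad\E[w(M\cup F)]\le2G/\kappa+\delta.
\]
Since $W\cap C\subseteq C\cap S$, Lemma \ref{lem:transfer} gives
\[
\E[w(W)]\le(G/\kappa+\delta)+2G+2\kappa(2G/\kappa+\delta)+5\delta\le7G+(2\kappa+6)\delta.
\]
An active item with no active preceding neighbor is accepted and never revoked, whatever the arrival order within $T$. For a candidate in $T$ that is not crowded, this happens with probability at least $\frac1{2R}(1-\frac R{2R})=\frac1{4R}$ over the activation coins. By Lemma \ref{lem:fair},
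\[
\E[\ALG]\ge\frac{G-\delta}{4R}\ge\frac{\E[w(W)]-(2\kappa+13)\delta}{28R}.
\]
The theorem follows from $2\kappa+13\le15\kappa$, $28R\le224\kappa^2$ and $\ALG\ge0$.
\end{proof}

\begin{corollary}\label{cor:color}
For every $\chi\ge2$ there is a randomized algorithm with revoking, not necessarily of polynomial time, that is $O(\log^2\chi)$-competitive under random order on all weighted conflict graphs of chromatic number at most $\chi$.
\end{corollary}
\begin{proof}
Take $U=V$ and let $W$ be an optimal solution for $S$. Then $\E[w(W)]\ge\OPT(V)/3$ and $w(U)\le\chi\OPT(V)$. Choose $\kappa=O(\log\chi)$ with $15\kappa2^{-\kappa}\chi\le1/6$, and apply Theorem \ref{thm:small} and Lemma \ref{lem:doubling}.
\end{proof}

\subsection{Case of arbitrary total weight}\label{sec:general}

In general $w(V)$ can be $n$ times the optimum, and Theorem \ref{thm:small} alone would lose a factor of $\log^2n$. We therefore use the first half of the input to construct a filter, and let $U$ be the set of later items that pass it.

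Assume $n\ge4$, and let
\[
N=\lfloor n/4\rfloor,\qquad t=\lceil2\ln(240m)\rceil.
\]
For $X\subseteq V$, let $x^X$ be the chosen optimal solution of the relaxation with capacities multiplied by $t$:
\begin{equation}\label{eq:tLP}
\max\Big\{\sum_{e\in X}w_ex_e\;:\;\sum_{e\in X}x_ea_e\le t\cdot\mathbf 1,\ x\in[0,1]^X\Big\}.
\end{equation}
Let $e_1,\dots,e_n$ be the arrival sequence, and let $V_\ell=\{e_1,\dots,e_\ell\}$. Below, all sums over $\ell$ range from $N+1$ to $2N$.

\begin{algorithm}
\caption{The filter}\label{alg:filter}
\begin{algorithmic}
\State Reject $e_1,\dots,e_{2N}$, and set $U\gets\emptyset$
\State On the arrival of each later item $e$:
\State \quad Choose $\ell\in\{N+1,\dots,2N\}$ uniformly, independently for each item
\State \quad Add $e$ to $U$ with probability $x_e^{V_{\ell-1}\cup\{e\}}$
\end{algorithmic}
\end{algorithm}

Fix an optimal solution $x^*$ of $\LP(V)$. For the analysis only, define $z_e=x_e^*+1/t$. We will show that $z$, restricted to $U$, has large value and is feasible up to a constant factor.

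\begin{lemma}\label{lem:value}
$\E[w(U)]\le5t\,\LP(V)$ and $\E\big[\sum_{e\in U}w_ez_e\big]\ge\LP(V)/4$.
\end{lemma}
\begin{proof}
For $j>2N$, the pair $(V_{\ell-1},e_j)$ has the same distribution as $(V_{\ell-1},e_\ell)$. Given the set $V_\ell$, the item $e_\ell$ is uniform in it. Hence, for any fixed function $\varphi$ on $V$,
\begin{equation}\label{eq:exchange}
\E\Big[\sum_{e\in U}\varphi(e)\Big]=\sum_\ell\frac{n-2N}{N\ell}\,\E\Big[\sum_{e\in V_\ell}\varphi(e)\,x_e^{V_\ell}\Big].
\end{equation}
We have $2\le\frac{n-2N}N\le5$ and $\frac12\le\sum_\ell\frac1\ell\le1$, so the coefficients in \eqref{eq:exchange} sum to a number in $[1,5]$. The vector $x^X/t$ is feasible for $\LP(X)$. Taking $\varphi(e)=w_e$ gives the first claim.

For the second claim, fix $X$ and consider an optimal dual solution of \eqref{eq:tLP}. Let $\pi\in\mathbb R^m_{\ge0}$ be its multipliers for the $m$ packing constraints. By strong duality, $t\|\pi\|_1\le\sum_{e\in X}w_ex^X_e$. By complementary slackness, $w_e\le\langle\pi,a_e\rangle$ whenever $x^X_e<1$. Since $x^*$ is feasible for unit capacities,
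\[
\sum_{e\in X:\,x^X_e<1}w_ex_e^*\le\Big\langle\pi,\sum_{e\in X}x_e^*a_e\Big\rangle\le\|\pi\|_1\le\frac1t\sum_{e\in X}w_ex_e^X.
\]
Adding the items with $x^X_e=1$ gives
\[
\sum_{e\in X}w_ex_e^*\le\sum_{e\in X}w_ez_e\,x_e^X.
\]
For $X=V_\ell$, the left side has expectation $\frac\ell n\LP(V)\ge\LP(V)/4$. Now apply \eqref{eq:exchange} with $\varphi(e)=w_ez_e$.
\end{proof}

Different items of $U$ were tested in different linear programs, so it is not clear that they respect the constraints jointly. This is the purpose of the random choice of $\ell$. Let $L_r=\sum_{e\in U}a_{e,r}$ be the load of $U$ on constraint $r$.

\begin{lemma}\label{lem:load}
For every constraint $r$, we have $\E[\exp(L_r/30)]\le\exp(t/2)$.
\end{lemma}
\begin{proof}
Define
\[
Y_\ell=a_{e_\ell,r}\,x^{V_\ell}_{e_\ell}\in[0,1],\qquad p_\ell=\E[Y_\ell\mid e_1,\dots,e_{\ell-1}],\qquad Y=\sum_\ell Y_\ell,\qquad p=\sum_\ell p_\ell.
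\]
First reveal the sequence backwards. The items $e_{\ell+1},\dots,e_n$ determine the set $V_\ell$ and the values $Y_{\ell+1},\dots,Y_{2N}$. Given them, $e_\ell$ is uniform in $V_\ell$. Since $x^{V_\ell}$ is feasible for \eqref{eq:tLP}, the conditional mean of $Y_\ell$ is at most $t/\ell\le t/N$. Using $2^y\le1+y$ on $[0,1]$, we get
\[
\E[2^Y]\le(1+t/N)^N\le\exp(t).
\]
Next reveal the sequence forwards. Using $2^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $2^{-Y_\ell}$ is at most $\exp(-p_\ell/2)$. Hence $\E[2^{-Y}\exp(p/2)]\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\E[\exp(p/4)]\le\E[2^Y]^{1/2}\,\E[2^{-Y}\exp(p/2)]^{1/2}\le\exp(t/2).
\end{equation}
Finally, condition on the whole sequence. Then $L_r$ is a sum of independent variables in $[0,1]$, with mean
\[
\frac1N\sum_\ell\ \sum_{e\notin V_{2N}}a_{e,r}\,x_e^{V_{\ell-1}\cup\{e\}}
\;\le\;\frac1N\sum_\ell\ \sum_{e\notin V_{\ell-1}}a_{e,r}\,x_e^{V_{\ell-1}\cup\{e\}}
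\;=\;\sum_\ell\frac{n-\ell+1}N\,p_\ell\;\le\;6p.
\]
The last step uses $n-\ell+1\le n-N\le6N$. The conditional mean of $\exp(L_r/30)$ is therefore at most $\exp\big(6p\,(\exp(1/30)-1)\big)\le\exp(p/4)$, and \eqref{eq:cs} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:filter}
$\E[\LP(U)]\ge\LP(V)/248$.
\end{lemma}
\begin{proof}
Let $D=\frac1t\sum_r\max\{0,L_r-30t\}$. For every constraint $r$,
\[
\sum_{e\in U}z_ea_{e,r}\le1+L_r/t\le31+D.
\]
Also $z_e\le2$. So $z/(31+D)$ is feasible for $\LP(U)$, and
\[
\sum_{e\in U}w_ez_e\le(31+D)\LP(U)\le31\LP(U)+D\,\LP(V).
\]
By Lemma \ref{lem:load} and the inequality $\max\{0,y\}\le30\exp(y/30)$, we have $\E[D]\le30m\exp(-t/2)\le1/8$. Taking expectations and using Lemma \ref{lem:value} gives $31\E[\LP(U)]\ge(\frac14-\frac18)\LP(V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:doubling} we may assume that $n$ is known. If $n\le3$, accepting the first item gives at least $w(V)/3\ge\LP(V)/3$ in expectation.

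Otherwise, let $\kappa$ be the smallest positive integer with $2^\kappa\ge120000\,\gamma t\kappa$. Then $\kappa=O(\log(\gamma\log m))$. Run Algorithm \ref{alg:filter}, and split the last $n-2N$ positions into three phases with the probabilities of Section \ref{sec:small}. Reject the items that fail the filter, and give the others to Algorithm \ref{alg:scan}. Let $W$ be the output of the $\gamma$-rounding on $S$.

Regard the filter's coins as attached to the items, and condition on them and on $e_1,\dots,e_{2N}$. This fixes $U$ and leaves the remaining order uniformly random. The items of $U$ thus fall independently into $P$, $S$ and $T$, and Theorem \ref{thm:small} applies. Each is in $S$ with probability at least $1/3$, so by \eqref{eq:sample} the conditional mean of $w(W)$ is at least $\LP(U)/(3\gamma)$. Removing the conditioning and using Lemmas \ref{lem:value} and \ref{lem:filter},
\[
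224\kappa^2\,\E[\ALG]\ \ge\ \Big(\frac1{744\gamma}-75\,t\kappa2^{-\kappa}\Big)\LP(V)\ \ge\ \Big(\frac1{744\gamma}-\frac1{1600\gamma}\Big)\LP(V)\ \ge\ \frac{\LP(V)}{1500\gamma}.
\]
Each arrival requires at most one solution of \eqref{eq:tLP}, and each block of Lemma \ref{lem:doubling} requires at most one rounding.
\end{proof}

\section{Applications}\label{sec:apps}

All algorithms in this section are randomized, use revoking, run in polynomial time and are not given $n$. All ratios are under random order.

\subsection{Rectangles and other geometric objects}

Suppose that the items are geometric objects, revealed on arrival, and that two items conflict if they intersect. The natural relaxation requires $\sum_{e\ni q}x_e\le1$ for every point $q$. We take boxes to be products of half-open intervals $[s,f)$. For $n$ boxes in $\mathbb R^d$, it suffices to keep the at most $n^d$ points whose coordinates are all left endpoints, since their constraints imply the others. For $n$ disks, $O(n^2)$ points suffice.

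These points are not known in advance, but the linear program for a set of objects depends only on those objects. In each block of Lemma \ref{lem:doubling}, we compute $m$ and $\gamma$ from the size of the block.

We use two known polynomial-time roundings of this relaxation, both for arbitrary weights. Chalermsook and Walczak \cite{CW} achieve $\gamma=O(\log\log n)$ for axis-parallel rectangles. Chan and Har-Peled \cite{CH} achieve $\gamma=O(1)$ for disks.

\begin{corollary}\label{cor:rect}
For arbitrary weights, there are online algorithms with competitive ratio
\begin{enumerate}
\item $O((\log\log n)^3)$ for axis-parallel rectangles;
\item $O((\log\log n)^2)$ for disks;
\item $O((\log n)^{d-2}(\log\log n)^3)$ for axis-parallel boxes in any fixed dimension $d\ge3$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two claims follow directly from Theorem \ref{thm:main}. For the third, the usual divide-and-conquer step gives $\gamma=O((\log n)^{d-2}\log\log n)$, as follows. Choose a hyperplane orthogonal to the last axis with at most half of the boxes entirely on each side. Form a group from the boxes that meet it, and recurse on both sides. One of the $O(\log n)$ recursion levels carries an $\Omega(1/\log n)$ fraction of the fractional optimum. Groups on the same level do not conflict. Each group is a $(d-1)$-dimensional instance for which the fractional solution remains feasible, so we round it by induction.
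\end{proof}

\subsection{Unsplittable flow on a path}

A path with edge capacities is given in advance. Each task $i$ has a subpath, a demand $d_i>0$ and a weight $w_i$. A set of tasks is feasible if, on every edge, the total demand of the tasks using that edge is at most its capacity. Let $b_i$ be the smallest capacity on the subpath of $i$. Tasks with $d_i>b_i$ are useless and are ignored. We make no other assumption; in particular, we do not make the no-bottleneck assumption.

Feasibility is not a pairwise condition here, so we treat large and small tasks separately. Call $i$ \emph{large} if $d_i>b_i/8$, and \emph{small} otherwise. Associate with $i$ the rectangle that spans its subpath horizontally and $[b_i-d_i,b_i)$ vertically. Bonsma et al.\ \cite{BSW} prove two facts about these rectangles:
\begin{itemize}
\item A set of tasks whose rectangles are pairwise disjoint is feasible.
\item For an integer $k\ge2$, a feasible set of tasks that all have $d_i>b_i/k$ can be partitioned into $2k$ sets, each with pairwise disjoint rectangles.
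\end{itemize}

\begin{corollary}\label{cor:ufp}
There is an $O((\log\log n)^3)$-competitive online algorithm for unsplittable flow on a path with arbitrary capacities, demands and weights.
\end{corollary}
\begin{proof}
With probability $1/2$, run the algorithm of Corollary \ref{cor:rect} on the rectangles of the large tasks. By the two facts, its solution is always feasible, and the best set of disjoint rectangles has at least $1/16$ of the optimal weight for large tasks. With probability $1/2$, run the constant-competitive algorithm of Lemma \ref{lem:smalltasks} in Appendix \ref{app:small} on the small tasks. One of the two kinds of task contributes at least half of the optimum.
\end{proof}

\section{Conclusions}\label{sec:concl}

For pairwise conflicts, random order and revoking together bring online selection within a factor $O(\log^2(\gamma\log m))$ of offline LP rounding. For constant $\gamma$, this is exponentially better than what either can guarantee alone. The main question we leave open is the exponent: is the optimal ratio for constant $\gamma$ closer to $\log\log m$ or to its square? Our two logarithms have different sources. One is the number of doublings needed to protect a light item, and the other is the number of bits needed to name a marked or pinned item.

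Our lower bound for $\gamma=1$ uses exponentially many constraints and does not apply to any particular geometric family. We do not know whether weighted rectangles or unsplittable flow on a path admit a constant ratio in this model.

The filter of Section \ref{sec:general} works for any packing program, while Section \ref{sec:small} relies on conflicts being pairwise. It would be interesting to extend the reduction to all packing integer programs, or to items that can be accepted in several ways, such as jobs with time windows.

\appendix

\section{Dealing with the small tasks}\label{app:small}

We group tasks by bottleneck capacity, as in \cite{BSW}, and use randomized rounding with a test at the first edge of each task, in the style of \cite{CCGK}.

\begin{lemma}\label{lem:smalltasks}
If all tasks satisfy $d_i\le b_i/8$, there is a randomized polynomial-time algorithm with revoking that is $O(1)$-competitive under random order.
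\end{lemma}
\begin{proof}
By Lemma \ref{lem:doubling} we may assume that the number of tasks is known. For a set $Z$ of tasks, let $y^Z\in[0,1]^Z$ be an optimal fractional solution subject to the edge capacities, extended by zero outside $Z$.

Task $i$ has \emph{class} $j\in\mathbb Z$ if $2^j\le b_i<2^{j+1}$; then $d_i\le2^{j-2}$. In any fractional solution, class $j$ puts a load of at most $2^{j+2}$ on each edge $g$. To see this, take the nearest edge of capacity below $2^{j+1}$ on each side of $g$, possibly $g$ itself. Every task of class $j$ that uses $g$ uses one of these two edges.

\emph{The algorithm.} Reject an initial phase $S$ that contains each task independently with probability $1/2$. When a later task $i$ arrives, draw a fresh subset $Z_i\subseteq S$, keeping each task with probability $1/2$. Make $i$ active with probability $\frac1{128}\,y_i^{Z_i\cup\{i\}}$. For an active task $i$ of class $j$, let $\lambda_i$ be the total demand of the other tasks of class $j$ that are active so far and use the leftmost edge of $i$. Hold $i$ exactly as long as $\lambda_i\le2^{j-2}$. Since $\lambda_i$ never decreases, a dropped task is never needed again.

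\emph{Feasibility.} Among the held tasks of class $j$ on an edge $g$, take the one that starts furthest to the right. All the others use its leftmost edge, so class $j$ has load at most $2^{j-1}$ on $g$. Only classes for which $2^j$ is at most the capacity of $g$ use $g$. Their loads sum to at most that capacity.

\emph{Value.} Let $Z'$ contain each task independently with probability $1/4$. Given $i\notin S$, the set $Z_i\cup\{i\}$ is distributed as $Z'$ conditioned on $i\in Z'$. So $i$ is active with probability $\frac12\cdot\frac1{128}\cdot4\E[y_i^{Z'}]$. The expected value of $y^{Z'}$ is at least $\OPT/4$, so the active tasks have expected weight at least $\OPT/256$.

Now condition on $i\notin S$, on $Z_i$, and on $i$ being active. The tasks of $Z_i$ lie in $S$ and are not active. Each other task except $i$ lies in $S$ independently with probability $1/3$. Let $Z$ contain each task of $Z_i$ with probability $1/2$ and each other task except $i$ with probability $1/6$, all independently. For $f\notin Z_i\cup\{i\}$, given also $f\notin S$, the set $Z_f\cup\{f\}$ is distributed as $Z$ conditioned on $f\in Z$. Hence $f$ is active with conditional probability
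\[
\frac23\cdot\frac1{128}\cdot6\E[y_f^Z]=\frac1{32}\E[y_f^Z].
\]
If $i$ has class $j$, the final value of $\lambda_i$ therefore has conditional mean at most $2^{j+2}/32=2^{j-3}$. By Markov's inequality, $i$ is held at the end with conditional probability at least $1/2$. Thus $\E[\ALG]\ge\OPT/512$.
\end{proof}

\section{Lower bounds}\label{app:lb}

The bounds in this appendix use unit weights. They hold for randomized algorithms with revoking that know $n$, see each column on arrival, and have unlimited computing power. The first adapts a construction of Babaioff et al.\ \cite{BIK} for irrevocable decisions.

\begin{theorem}
Under random order, no algorithm has a ratio better than $\Omega(\log\log m/\log\log\log m)$ on all instances with $m$ constraints and a $1$-rounding. Moreover, for large integers $\gamma$, no algorithm has a ratio better than $\Omega(\gamma)$ on all instances with $\gamma$ constraints and a $\gamma$-rounding.
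\end{theorem}
\begin{proof}
Let $n$ be large and $k=\lfloor\ln n/(2\ln\ln n)\rfloor$. Draw $n$ independent items, each with a uniform \emph{color} in $[n]$ and a uniform \emph{index} in $[k]$. Two items conflict if they have different colors or the same index. Given the multiset of items, their order is uniformly random. It therefore suffices to compare $\E[\OPT]$ with $\E[\ALG]$.

The items held at any time have a single color. Call an arrival lucky if the algorithm holds an item of the arriving color. Each arrival is lucky with probability at most $1/n$. An arrival that is not lucky can increase the size of the solution only from $0$ to $1$. Hence $\E[\ALG]\le2$.

To bound the optimum, suppose that we draw a Poisson number of items with mean $n/2$. With probability $1-o(1)$ this number is at most $n$. Each pair of a color and an index then occurs independently with probability $1-\exp(-\frac1{2k})\ge\frac1{3k}$. Each color receives all $k$ indices independently with probability at least $(3k)^{-k}\ge n^{-1/2}$. So with $n$ items, $\OPT=k$ with probability $1-o(1)$, and the ratio is at least $(1-o(1))k/2$.

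It remains to give the two relaxations. In the first, for each $r\in[k]^n$ there is a constraint on the items whose color $c$ and index $i$ satisfy $i=r_c$. These items pairwise conflict. If $y_{c,i}$ is the total fractional value of the items with color $c$ and index $i$, the constraints say that $\sum_c\max_iy_{c,i}\le1$. In any subset $X$, each color has at most $\OPT(X)$ distinct indices, so $\LP(X)=\OPT(X)$. Here $m=k^n$, which gives $k=\Theta(\log\log m/\log\log\log m)$.

In the second relaxation, there is one constraint for the items of each index. Then $m=k$ and $\LP(X)\le k$, so returning any one item is a $k$-rounding.
\end{proof}

\begin{theorem}
Under adversarial order, no algorithm has a ratio better than $\Omega(\log m/\log\log m)$ on all instances with $m$ constraints and a $1$-rounding.
\end{theorem}
\begin{proof}
The resources are the $m=(k+1)^k$ vectors in $\{0,1,\dots,k\}^k$, with one constraint each. Draw $c\in[k]^k$ uniformly. In stage $s=1,\dots,k$, present the $k$ sets
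\[
A_{s,i}=\{r:\ (r_1,\dots,r_{s-1})=(c_1,\dots,c_{s-1}),\ r_s\ne i\},\qquad i\in[k].
\]
Sets conflict if they intersect. Call $A_{s,c_s}$ \emph{special}. The sets of one stage pairwise intersect. A special set is disjoint from all sets of later stages, while any other set contains all of them. Thus $\OPT=k$.

At the end of stage $s$ the algorithm holds at most one set of that stage, and it has no information about $c_s$. So it holds the special set of stage $s$ with probability at most $1/k$. In the final solution, all sets except the latest must be special. Hence $\E[\ALG]\le2$, and the ratio is at least $k/2=\Omega(\log m/\log\log m)$.

To round a nonempty subset $X$, take one of its sets from the last stage that it contains, together with all its special sets from earlier stages. These sets are disjoint. The resource $(c_1,\dots,c_{s-1},0,\dots,0)$ lies in every set of stage $s$ and in every earlier set that is not special. These resources, for the stages $s$ that we used, therefore meet every set of $X$. Summing their constraints shows that $\LP(X)$ is at most the number of sets taken.
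\end{proof}

\end{document}
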